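# Optimal slack in the converse for convex splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** How few independent systems can suffice to hide one that is correlated with a reference? Wilde recently gave a sufficient number in terms of one binary test, paying $\log_2(1/\delta)$ bits for a slack $\delta$ in the testing tolerance. At fixed error, the known converses lose $2\log_2(1/\delta)$ bits. We halve this loss, which is optimal. For all finite-dimensional states, we prove that the convex-split distance with $K$ positions is at least $\operatorname{Tr}[(\rho_{AB}-4K\tau_A\otimes\rho_B)_+]$. The classical bound, with $K$ in place of $4K$, fails for quantum states. Our proof uses a trace inequality whose admissible coefficients we determine exactly, and it extends to pairwise-independent tables and 2-universal hashing. For independent positions and the test optimized over the reference, we find the exact converse coefficient at fixed error and vanishing slack. We also determine the best coefficient in Wilde's direct bound for classical states and for pairwise-independent tables. At fixed error and vanishing slack, quantum states require a strictly larger direct coefficient than classical states.

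## 1 Introduction

### 1.1 Background and motivation

If one pair of systems reveals a correlation, how much of that evidence survives when its position is withheld? The convex-split lemma of Anshu, Devabathini, and Jain [2] says that little survives among sufficiently many positions. Cheng and Gao related the required number to binary hypothesis testing [3]. Their bounds contain a slack $\delta$ between the target distance and the acceptance probability of the test. Wilde improved the prefactor in their direct bound from order $\delta^{-4}$ to the optimal order $\delta^{-1}$, and asked for its precise coefficient [1].

The converses have remained quadratic in $\delta$. A converse must merge $K$ tests that share the reference and need not commute. The arguments in [3, Theorem 5] and [1, Section 3.5] do so at the price of a factor multiplying the signal acceptance or rejection probability, as in the Hayashi–Nagaoka inequality [4]. Bringing this factor within $\delta$ of one costs a second power of $\delta$.

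Cheng removed the corresponding factor from the packing bound [5]. For privacy amplification, Regula and Tomamichel gave a converse with slack that holds for every hash function [6]. Regula and Cheng determined the error of suitable universal families, or one minus that error, up to constant factors [7]. Cheng, Gao, Li, and Qiu studied exact exponents for covering and related tasks [8]. Estimates of these last two kinds do not resolve a small additive change in a fixed error. We ask whether the tests can be merged with a purely additive loss.

### 1.2 Summary of results

All systems are finite-dimensional. Let $\Delta_K$ be the normalized trace distance between a pair $\rho_{AB}$ hidden uniformly among $K$ positions with background $\tau_A$ and the independent preparation. Theorem 3.1 states that

$$\Delta_K\ge\operatorname{Tr}[(\rho_{AB}-4K\,\tau_A\otimes\rho_B)_+].\tag{1.1}$$

Suppose that $\Delta_K\le\varepsilon$. Let $\beta$ be the least probability of accepting $\tau_A\otimes\rho_B$ with a test that accepts $\rho_{AB}$ with probability at least $\varepsilon+\delta$. The converses of Wilde and of Cheng and Gao are, respectively [1, Section 3.5],

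$$K\beta\ge\frac{\delta^2}{(\sqrt{\varepsilon+\delta}+\sqrt\varepsilon)^2},\qquad K\beta\ge\frac{\delta^2}{4(1-\varepsilon)}.\tag{1.2}$$

Equation (1.1) gives

$$K\beta\ge\delta/4.\tag{1.3}$$

This is never weaker than the second bound in (1.2), and it improves the first whenever $\delta<16\varepsilon/9$. It is optimal within a factor of four.

Wilde's direct bound uses the type II error probability $b$ of a test that works against every reference state. For this quantity we obtain the exact coefficient. At fixed $\varepsilon$ and uniformly in $K$, Corollary 4.2 states that

$$\inf\bigl\{[1+(K-1)\varepsilon]\,b:\ \Delta_K\le\varepsilon\bigr\}=\delta+O(\delta^{3/2}),\tag{1.4}$$

where the infimum is over all quantum states $\rho_{AB},\tau_A$.

The direct bound has the form $K\ge C/(\delta b)$, with $b$ now taken at signal acceptance $\varepsilon-\delta$. Theorem 5.1 gives the following values for the best $C$.

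| Class of experiments | Uniformly in $\varepsilon,\delta$ | Fixed $\varepsilon$, $\delta\downarrow0$ |
|---|---|---|
| Classical states, independent positions | $1/(8\mathrm e)$ | $(1-\varepsilon)/(8\pi)$ |
| Quantum states, independent positions | not determined | at least $4(1-\varepsilon)/(9\pi^2)$ |
| Pairwise-independent tables | $1/16$ | $(1-\varepsilon)/16$ |

Thus Wilde's examples are extremal among classical states, and quantum states exceed them at fixed error. His coefficient $1/16$ is optimal for the class of tables used in his key protocol.

Finally, take a finite-dimensional source with positive information advantage and variances, and separate budgets for disagreement and secrecy. Corollary 6.1 shows that no choice of pairwise-independent table or decoder improves his key length by more than $\frac32\log_2n+O(1)$ bits.

### 1.3 Paper organization

Section 2 fixes notation. Section 3 proves (1.1), and Section 4 proves (1.4). Sections 5 and 6 treat the direct bound and the key protocol. Appendix A contains three examples that limit improvements to Section 3.

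## 2 The positions and the single-pair tests

An effect is an operator $0\le Q\le I$. For Hermitian $X$ we have $\operatorname{Tr}[X_+]=\max_Q\operatorname{Tr}[QX]$, with the maximum over effects. Hence $\operatorname{Tr}[X_+]$ is monotone and convex in $X$, and a partial trace cannot increase it. For a difference of states it is the normalized trace distance. We write $E_\gamma(\rho\|\sigma):=\operatorname{Tr}[(\rho-\gamma\sigma)_+]$.

### 2.1 Independent positions and tables

Fix states $\rho_{AB},\tau_A$ and put $\sigma_{AB}:=\tau_A\otimes\rho_B$. For $N$ independent positions, define

$$\omega^i:=\rho_{A_iB}\otimes\bigotimes_{j\ne i}\tau_{A_j},\qquad\omega^0:=\tau_A^{\otimes N}\otimes\rho_B,\qquad\Omega(p):=\sum_{i=0}^Np_i\omega^i.\tag{2.1}$$

For $N=K$, set $\Delta_K:=\frac12\|K^{-1}\sum_{i=1}^K\omega^i-\omega^0\|_1$.

A *pairwise-independent table* is a random string $T=(T_1,\dots,T_N)$ over a finite alphabet whose entries are pairwise independent with a common distribution $p_X$. Given states $\rho_B^x$, we take $\rho_{AB}=\sum_xp_X(x)|x\rangle\langle x|\otimes\rho_B^x$ and $\tau_A=\rho_A$, and replace the states in (2.1) by

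$$\omega^i:=\mathbb E\bigl[|T\rangle\langle T|\otimes\rho_B^{T_i}\bigr],\qquad\omega^0:=\mathbb E\bigl[|T\rangle\langle T|\bigr]\otimes\rho_B.\tag{2.2}$$

In both models, for $1\le i\le N$ and $0\le j\le N$,

$$\omega^j_{A_iB}=\begin{cases}\rho_{AB},&j=i,\\ \sigma_{AB},&j\ne i.\end{cases}\tag{2.3}$$

We use the following estimate from [1, proof of Corollary 5.2]. If $W(T)$ is an effect on $B$, $Y:=\mathbb E[W(T)]$, and $H^i(x):=\mathbb E[W(T)\mid T_i=x]-Y$, then

$$\sum_i\sum_xp_X(x)H^i(x)^2\le Y-Y^2.\tag{2.4}$$

### 2.2 Fixed and optimized references

The background average is $\mathcal E(Q_{AB}):=\operatorname{Tr}_A[\tau_A^{1/2}Q_{AB}\tau_A^{1/2}]$. It is a positive map, and operators that do not act on $A$ can be pulled out of it on either side. Following [1], define

$$\begin{aligned}
\beta_\varepsilon&:=\min\{\operatorname{Tr}[Q\sigma_{AB}]:\operatorname{Tr}[Q\rho_{AB}]\ge1-\varepsilon\},\\
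b_\varepsilon&:=\min\{\|\mathcal E(Q)\|:\operatorname{Tr}[Q\rho_{AB}]\ge1-\varepsilon\},\\
G^\eta&:=\max\{\operatorname{Tr}[Q\rho_{AB}]:\mathcal E(Q)\le\eta I_B\},
\end{aligned}\tag{2.5}$$

where $Q$ ranges over effects. Then $\beta_\varepsilon\le b_\varepsilon$, and $G^\eta\ge1-\varepsilon$ exactly when $b_\varepsilon\le\eta$. The hypothesis-testing relative entropy is $D_H^\varepsilon(\rho_{AB}\|\sigma_{AB}):=-\log_2\beta_\varepsilon$.

## 3 A converse without slack

For nonnegative numbers, $(\sum_ix_i-y)_+\ge\sum_i(x_i-y)_+$. This gives $\Delta_K\ge E_K(\rho_{AB}\|\sigma_{AB})$ for classical states. A converse of the same form is known for classical hashing [9]. Appendix A.2 shows that this bound on $\Delta_K$ fails for quantum states. How much must it be weakened?

**Theorem 3.1 (A lower bound on the distance).** *For independent positions with arbitrary states $\rho_{AB},\tau_A$, or for a pairwise-independent table,*

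$$\Delta_K\ge E_{4K}(\rho_{AB}\|\sigma_{AB}).\tag{3.1}$$

*More generally, for distributions $p,q$ on $\{0,\dots,N\}$ and $a:=\frac12\|p-q\|_1$,*

$$\tfrac12\|\Omega(p)-\Omega(q)\|_1\ge\sum_{i=1}^N\operatorname{Tr}\bigl[\bigl((p_i-q_i)_+\rho_{AB}-4a\,\sigma_{AB}\bigr)_+\bigr].\tag{3.2}$$

### 3.1 Merging the site tests

Let $S$ be the sum of the site effects $Q_i$. Wilde uses the effect $S(S+rI)^{-1}$, which dominates $Q_i/(1+r)$ by operator monotonicity [1, Section 3.5]. We multiply his effect by $(1+r)^2$ and subtract $rS$. The result is still at most $I$, and the coefficient of $Q_i$ becomes exactly one. The price is a multiple of the other effects, which seldom accept when the signal is at site $i$.

For $r>0$ and $x\ge0$, define

$$f_r(x):=\frac{(1+r)^2x}{x+r}-rx=1-\frac{r(x-1)^2}{x+r}=\frac{x(1+2r-rx)}{x+r}.\tag{3.3}$$

**Lemma 3.2 (One effect for all sites).** *Let $Q_1,\dots,Q_N$ be effects, $S:=\sum_iQ_i$, and $r>0$. Then $W:=f_r(S)_+$ is an effect, and for every $i$,*

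$$Q_i-r\sum_{j\ne i}Q_j\le W\le(2+1/r)S.\tag{3.4}$$

*Proof.* The second expression in (3.3) gives $W\le I$. The third gives the upper bound in (3.4). The function $x/(x+r)$ is operator monotone, so

$$S(S+rI)^{-1}\ge Q_i(Q_i+rI)^{-1}\ge Q_i/(1+r).$$

The first expression in (3.3) now gives $W\ge f_r(S)\ge(1+r)Q_i-rS$, which is the lower bound. ∎

**Lemma 3.3 (A trace inequality and its coefficients).** *Let $r,c\ge0$. The inequality*

$$\operatorname{Tr}\Bigl[\Bigl(\sum_iF_i-R\Bigr)_+\Bigr]\ge\sum_i\operatorname{Tr}\Bigl[\Bigl(F_i-r\sum_{j\ne i}F_j-cR\Bigr)_+\Bigr]\tag{3.5}$$

*holds for all finite families of positive semidefinite matrices $F_i,R$ if and only if $r>0$ and $c\ge2+1/r$.*

*Proof.* Suppose that $r>0$ and $c\ge2+1/r$. Let $Q_i$ be an effect attaining the $i$th term on the right, and take $W$ from Lemma 3.2. The left side is at least

$$\sum_i\operatorname{Tr}[WF_i]-\operatorname{Tr}[WR]\ge\sum_i\operatorname{Tr}[Q_iF_i]-r\sum_{i\ne j}\operatorname{Tr}[Q_jF_i]-c\sum_i\operatorname{Tr}[Q_iR].$$

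Exchanging $i$ and $j$ in the double sum gives the right side of (3.5). Appendix A.1 proves necessity. ∎

The least admissible value of $r+c$ is four, attained at $r=1$ and $c=3$.

### 3.2 From the joint test to a necessary number of positions

*Proof of Theorem 3.1.* For each $i\ge1$ with $p_i>q_i$, put $F_i:=(p_i-q_i)\omega^i$. Put $R:=\sum_{j=0}^N(q_j-p_j)_+\omega^j$. Then $\Omega(p)-\Omega(q)\ge\sum_iF_i-R$.

Apply (3.5) with $r=1$ and $c=3$. The operator $\sum_{j\ne i}F_j+3R$ is a nonnegative combination of states $\omega^j$ with $j\ne i$, of total weight at most $4a$. By (2.3), its marginal on $A_iB$ is at most $4a\sigma_{AB}$. Tracing out the other sites in the $i$th term proves (3.2).

For (3.1), take $p$ uniform on $K$ sites and $q_0=1$. ∎

**Corollary 3.4 (A necessary number of positions).** *In either model, let $0\le\varepsilon<1$ and $0<\delta\le1-\varepsilon$. If $\Delta_K\le\varepsilon$, then $K\beta_{1-\varepsilon-\delta}\ge\delta/4$. Equivalently,*

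$$\log_2K\ge D_H^{1-\varepsilon-\delta}(\rho_{AB}\|\tau_A\otimes\rho_B)-\log_2(1/\delta)-2.\tag{3.6}$$

*Proof.* Evaluate the maximum defining $E_{4K}$ at an effect attaining $\beta_{1-\varepsilon-\delta}$. Then (3.1) gives $\varepsilon\ge\varepsilon+\delta-4K\beta_{1-\varepsilon-\delta}$. ∎

For $\delta\le\min\{\varepsilon,1-\varepsilon\}$, the classical bit in the proof of Corollary 4.2 has $\Delta_K\le\varepsilon$ and $K\beta_{1-\varepsilon-\delta}\le\delta/\varepsilon$ for every $K$. At $K=1$ it has $\beta_{1-\varepsilon-\delta}\le\delta$. Thus the power of $\delta$ is optimal, and the constant in (3.6) can improve by at most two bits.

### 3.3 Universal hashing

The same trace inequality applies to the inputs that a hash function sends to one key value.

**Corollary 3.5 (Privacy amplification).** *Let $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\theta_x$ be a state. Let $h$ be a random function into $\{1,\dots,M\}$ with $\Pr\{h(x)=h(x')\}\le1/M$ for $x\ne x'$, and set $Z:=h(X)$. Then*

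$$\mathbb E_h\,\tfrac12\|\rho^h_{ZE}-I_Z/M\otimes\rho_E\|_1\ge E_{4/M}(\rho_{XE}\|I_X\otimes\rho_E).\tag{3.7}$$

*Proof.* For fixed $h$, the distance is $\sum_z\operatorname{Tr}[(\sum_{x:h(x)=z}\theta_x-\rho_E/M)_+]$. By (3.5), it is at least

$$\sum_x\operatorname{Tr}\Bigl[\Bigl(\theta_x-\sum_{x'\ne x:\,h(x')=h(x)}\theta_{x'}-\frac3M\rho_E\Bigr)_+\Bigr].$$

The inner sum has expectation at most $\rho_E/M$. Convexity and monotonicity give (3.7). ∎

Consequently, a 2-universal family with error at most $\varepsilon$ extracts at most two bits more than $-\log_2\inf\{\gamma:E_\gamma(\rho_{XE}\|I_X\otimes\rho_E)\le\varepsilon\}$. This quantity is the fixed-marginal measured smooth min-entropy of [6], at the same $\varepsilon$. The converse in [6, Eq. (4)] covers arbitrary functions, but it uses smoothing $\varepsilon+\delta$ and adds $\log_2[(\varepsilon+\delta)/\delta]$. Appendix A.3 shows that no constant in place of four makes (3.7) valid for arbitrary functions.

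## 4 The exact converse coefficient for the optimized test

Theorem 3.1 uses only the marginals (2.3). Independent positions and the operator constraint $\mathcal E(Q)\le\eta I$ also control the third moment of $S$. This permits a small $r$ in Lemma 3.2 and identifies the loss to first order.

**Theorem 4.1 (The first-order loss).** *For independent positions, arbitrary states $\rho_{AB},\tau_A$, $0\le\eta\le1$, and $0\le g\le G^\eta$,*

$$\Delta_K\ge g-\eta-(K-1)\eta g-4(K\eta)^{3/2}.\tag{4.1}$$

*Proof.* For $K=1$, use the single-pair test itself. For $K\eta>1/2$, the right side is negative. The case $\eta=0$ follows by taking a limit, since $G^\eta\ge G^0$. Assume therefore that $K\ge2$ and $0<K\eta\le1/2$.

*Making the background response constant.* Choose an effect $Q$ with $\operatorname{Tr}[Q\rho_{AB}]\ge g$ and $V:=\mathcal E(Q)\le\eta I$. Set

$$Z:=\eta I-V,\qquad Q':=Q+(I-Q)Z(I-Q).$$

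Then $Q\le Q'\le I$ and

$$\mathcal E(Q')=\eta I-2V(\eta I-V)+\mathcal E(QZQ).$$

Here $0\le2V(\eta I-V)\le\frac12\eta^2I$ and $0\le\mathcal E(QZQ)\le\eta^2I$. Hence $Z':=(\eta+\eta^2)I-\mathcal E(Q')$ lies between $0$ and $\frac32\eta^2I$. The effect $Q'':=(Q'+Z')/(1+\frac32\eta^2)$ satisfies

$$\mathcal E(Q'')=\eta_1I,\qquad0<\eta_1\le\eta+\eta^2,\qquad g_1:=\operatorname{Tr}[Q''\rho_{AB}]\ge g-\tfrac32\eta^2.\tag{4.2}$$

Append a qubit in the state $|0\rangle$ to $A$, in both the signal and the background. This leaves $\Delta_K$ unchanged. A Naimark dilation on this qubit replaces $Q''$ by a projector $P$ that also satisfies (4.2). Let $P_i$ be its copy on $A_iB$, and set

$$S:=\sum_iP_i,\qquad W:=f_r(S)_+,\qquad\lambda:=K\eta_1,\qquad\mu:=(K-1)\eta_1,$$

where $0<r\le4$ will be chosen below.

*Acceptance of the independent preparation.* Equation (3.3) gives $f_r(x)=x(2-x)+x(1-x)^2/(x+r)$. Thus, for $x\ge0$,

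$$f_r(x)_+\le x(2-x)+x(1-x)^2/r.\tag{4.3}$$

Here the right side is nonnegative because $r(2-x)+(1-x)^2=(x-1-r/2)^2+r-r^2/4$.

In a product of the $P_i$, a site that occurs only once can be averaged first, replacing its projector by $\eta_1I$. For example, $P_iP_jP_i$ has background average $\eta_1^2I$ when $i\ne j$. Counting products gives

$$\operatorname{Tr}[S\omega^0]=\lambda,\qquad\operatorname{Tr}[S^2\omega^0]=\lambda+\lambda\mu,\qquad\operatorname{Tr}[S^3\omega^0]\le\lambda+3\lambda\mu+\lambda\mu^2.$$

Substitution in (4.3) yields

$$\operatorname{Tr}[W\omega^0]\le\lambda-\lambda\mu+\lambda\mu(1+\mu)/r.\tag{4.4}$$

*Acceptance of the signal.* By symmetry it suffices to consider $\omega^1$. Let $\psi$ purify this state. Define $J(z_1,\dots,z_K):=\sum_iz_i$ on $\bigoplus_i\operatorname{ran}P_i$. Then $JJ^\dagger=S$, so $J(J^\dagger J+rI)^{-1}J^\dagger=S(S+rI)^{-1}$. Completing the square gives

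$$\langle\psi,S(S+rI)^{-1}\psi\rangle=\max_z\bigl\{2\operatorname{Re}\langle\psi,Jz\rangle-\|Jz\|^2-r\|z\|^2\bigr\}.\tag{4.5}$$

Put $R:=S-P_1$ and $\phi:=(I-P_1)\psi$. Averaging over sites $2,\dots,K$ sends $R$ to $\mu I$ and $R^2$ to at most $\mu(1+\mu)I$. Therefore

$$\langle P_1\psi,R\phi\rangle=0,\qquad\langle\psi,R\phi\rangle=\langle\phi,R\phi\rangle=\mu(1-g_1),\qquad\|R\phi\|^2\le\mu(1+\mu)(1-g_1).$$

Choose $z_1:=P_1\psi/(1+r)$ and $z_j:=P_j\phi/(1+r+\mu)$ for $j\ge2$. The maximum in (4.5) is then at least

$$\frac{g_1}{1+r}+\frac{\mu(1-g_1)}{1+r+\mu}.$$

Use $W\ge f_r(S)$, $\operatorname{Tr}[S\omega^1]=g_1+\mu$, and $(1+r)^2/(1+r+\mu)\ge1-\mu$ to obtain

$$\operatorname{Tr}[W\omega^1]\ge g_1+\mu(1-g_1)-\mu^2-r\mu.\tag{4.6}$$

*Choosing the parameter.* Subtract (4.4) from (4.6), and use $\lambda-\mu=\eta_1$ and $\lambda\mu\ge\mu^2$. With $r:=\sqrt{\lambda(1+\mu)}$, this gives

$$\Delta_K\ge g_1(1-\mu)-\eta_1-2\mu\sqrt{\lambda(1+\mu)}.$$

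Our assumptions imply $\mu\le K\eta\le1/2$ and $\lambda\le\frac54K\eta$. Thus $r\le1$, and the last term has magnitude at most $3(K\eta)^{3/2}$. By (4.2), replacing $g_1,\eta_1$ by $g,\eta$ in the other terms costs at most $(K+\frac32)\eta^2\le(K\eta)^{3/2}$. ∎

**Corollary 4.2 (The exact coefficient).** *Let $0<\delta\le\min\{\varepsilon,1-\varepsilon\}$ and $K\ge1$. For independent positions, with the infimum over all states $\rho_{AB},\tau_A$ such that $\Delta_K\le\varepsilon$,*

$$\delta-5(\delta/\varepsilon)^{3/2}\le[1+(K-1)\varepsilon]\,\inf b_{1-\varepsilon-\delta}\le\delta.\tag{4.7}$$

*Proof.* Write $b:=b_{1-\varepsilon-\delta}$. For the lower bound we may assume $[1+(K-1)\varepsilon]b\le\delta$, which implies $Kb\le\delta/\varepsilon\le1$. Theorem 4.1 with $\eta=b$ and $g=\varepsilon+\delta$ gives

$$[1+(K-1)\varepsilon]b\ge\delta-\delta Kb-4(Kb)^{3/2}\ge\delta-5(\delta/\varepsilon)^{3/2}.$$

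For the upper bound, let $B$ be trivial and let $A$ be a classical bit. It equals one with probability $g:=\varepsilon+\delta$ under $\rho$ and with probability $\eta:=\delta/[1+(K-1)\varepsilon]$ under $\tau$. Thus $b\le\eta$.

The likelihood ratio of the hidden preparation is an increasing affine function of the number of ones. It equals one at the mean $K\eta\le1$, so only the all-zero string has ratio below one. Consequently,

$$\Delta_K=(g-\eta)(1-\eta)^{K-1}=\varepsilon[1+(K-1)\eta](1-\eta)^{K-1}\le\varepsilon.\qquad∎$$

## 5 How small can the coefficient in the direct bound be?

For a class of experiments and $0<\delta<\varepsilon<1$, let $C(\varepsilon,\delta)$ be the supremum of $K\delta\,b_{1-\varepsilon+\delta}$ over the members with $\Delta_K>\varepsilon$. It is the infimum of the coefficients $C$ for which $K\ge C/(\delta b_{1-\varepsilon+\delta})$ guarantees $\Delta_K\le\varepsilon$. Define

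$$C^*:=\sup_{\varepsilon,\delta}C(\varepsilon,\delta),\qquad C_\varepsilon:=\limsup_{\delta\downarrow0}C(\varepsilon,\delta).$$

For independent positions, Wilde proved [1, Appendix B]

$$\frac1{8\mathrm e}\le C^*\le\frac1{16},\qquad\frac{1-\varepsilon}{8\pi}\le C_\varepsilon\le\frac{1-\varepsilon}{16}.\tag{5.1}$$

His examples are classical, meaning that $\rho_{AB}$ and $\tau_A\otimes I_B$ are diagonal in a common product basis.

**Theorem 5.1 (Coefficients in the direct bound).** *Let $0<\varepsilon<1$.*

1. *For classical states with independent positions, $C^*=1/(8\mathrm e)$ and $C_\varepsilon=(1-\varepsilon)/(8\pi)$.*
2. *For classical–quantum states with independent positions, $C_\varepsilon\ge4(1-\varepsilon)/(9\pi^2)>(1-\varepsilon)/(8\pi)$.*
3. *For pairwise-independent tables, with either classical or quantum outputs, $C^*=1/16$ and $C_\varepsilon=(1-\varepsilon)/16$.*

### 5.1 Classical states

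*Proof of part 1.* By (5.1), only the upper bounds remain.

*Decomposing the likelihood ratio.* Let $q$ be the signal probability outside the support of $\tau$. For a reference symbol $y$, put $L_y(x):=\rho(x|y)/\tau(x)$ on that support, and let $u_y(t):=\tau\{L_y>t\}$ for $t\ge0$. Let $\nu$ be the image of the measure $\rho_B(y)u_y(t)\,dt$ under $(y,t)\mapsto u_y(t)$. It is a measure on $(0,1]$ of mass $1-q$.

Consider the test that accepts outside the support of $\tau$ and, given $y$, on the largest values of $L_y$ with total $\tau$-mass $\eta$, randomizing at the boundary. It shows that

$$G^\eta\ge q+\int\min\{1,\eta/u\}\,\nu(du).\tag{5.2}$$

Under the independent preparation, $\Delta_K=\mathbb E[(1-K^{-1}\sum_iL_y(X_i))_+]$. Insert $L_y=\int_0^\infty\mathbf 1\{L_y>t\}\,dt$ and use subadditivity of the positive part. This gives

$$\Delta_K\le q+\int d(u)\,\nu(du),\qquad d(u):=\mathbb E\Bigl[\Bigl(1-\frac{\operatorname{Bin}(K,u)}{Ku}\Bigr)_+\Bigr]\le1.\tag{5.3}$$

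*Comparing with a Poisson variable.* A convex function on the integers lies above the line through its values at $0$ and $1$. Replacing a Bernoulli variable by a Poisson variable of the same mean therefore cannot decrease a convex expectation. Make this replacement for each of the $K$ summands. With $\lambda:=Ku$ and $k:=\lfloor\lambda\rfloor$, a telescoping sum gives

$$d(u)\le\frac{\mathrm e^{-\lambda}\lambda^k}{k!}\le\frac{\kappa_k}{\sqrt\lambda},\qquad\kappa_k:=\frac{(k+\frac12)^{k+1/2}\,\mathrm e^{-k-1/2}}{k!}.\tag{5.4}$$

The second inequality maximizes $\lambda^{k+1/2}\mathrm e^{-\lambda}$. By concavity of the logarithm,

$$\ln(\kappa_k/\kappa_{k-1})=\int_{k-1/2}^{k+1/2}\ln x\,dx-\ln k<0.$$

Hence $\kappa_k$ decreases from $\kappa_0=(2\mathrm e)^{-1/2}$ to its Stirling limit $(2\pi)^{-1/2}$.

*Combining the estimates.* Suppose that $\Delta_K>\varepsilon$ and $b:=b_{1-\varepsilon+\delta}>0$. For $\eta<b$ we have $G^\eta<\varepsilon-\delta$. By continuity, the right side of (5.2) at $\eta=b$ is at most $\varepsilon-\delta$. Subtract it from (5.3). The range $u\le b$ contributes nothing positive. With $\kappa:=\kappa_{\lfloor Kb\rfloor}$ and $m:=\nu\{u>b\}$, we obtain

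$$\delta<\int_{u>b}\Bigl(\frac\kappa{\sqrt{Ku}}-\frac bu\Bigr)\nu(du)\le\frac{m\kappa^2}{4Kb}.\tag{5.5}$$

Thus $K\delta b\le\kappa_0^2/4=1/(8\mathrm e)$.

If $\delta\downarrow0$ while $K\delta b$ stays bounded away from zero, then $Kb\to\infty$ and $\kappa^2\to1/(2\pi)$. Equations (5.3) and (5.4) also give $\varepsilon<1-m+\kappa_0/\sqrt{Kb}$, so $m\le1-\varepsilon+o(1)$. Equation (5.5) now proves the bound on $C_\varepsilon$. ∎

### 5.2 Quantum states and pairwise-independent tables

Both remaining parts use the flag construction of [1, Appendix B.2], which raises a small distance to a prescribed one.

**Lemma 5.2 (Adding a revealing flag).** *Consider a sequence of experiments (2.2), each with a number $D$ such that $\rho_B^x\le D\rho_B$ for all $x$. Suppose that their distances $z>0$ satisfy $z\to0$ and $Kz^2/D\to\kappa^2$. Then $C_\varepsilon\ge(1-\varepsilon)\kappa^2/4$. The examples witnessing this bound have independent positions, or classical outputs, whenever the given ones do.*

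*Proof.* Append to each table entry an independent uniform symbol from an alphabet of size $L$. With probability $q$, let the output be a copy of this symbol in a new orthogonal subspace. Otherwise keep the original output. The new distance is at least $q(1-K/L)+(1-q)z$, and the new testing curve satisfies $G^\eta\le q+(1-q)D\eta$.

For $z<\varepsilon$, put $z':=z-z^2$ and choose $q$ so that $q+(1-q)z'=\varepsilon$. For large $L$ the distance exceeds $\varepsilon$. At $\delta:=(1-q)z'/2$, the bound on the curve gives $b_{1-\varepsilon+\delta}\ge z'/(2D)$. Therefore

$$K\delta\,b_{1-\varepsilon+\delta}\ge\frac{(1-q)Kz'^2}{4D}\longrightarrow\frac{(1-\varepsilon)\kappa^2}4.\qquad∎$$

*Proof of part 2.* We compute a trace distance from a limiting spectrum, as was done for random states in [13]. Let $x$ be uniform on $\{-1,1\}^D$ and $\rho_B^x:=xx^{\mathsf T}/D$. Then $\rho_B=I/D$ and $\rho_B^x\le D\rho_B$. Take $K=\ell D$ independent entries for an integer $\ell\ge2$. The distance $z$ is the expected average of $(1-t)_+$ over the eigenvalues $t$ of $K^{-1}\sum_ix_ix_i^{\mathsf T}$.

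The Marchenko–Pastur theorem [12, Theorem 3.6] applies to sample covariance matrices with independent, identically distributed, centered entries of unit variance. As $D\to\infty$, it gives almost sure weak convergence of the empirical spectrum to the following law:

$$t=1+\ell^{-1}+\ell^{-1/2}s,\qquad\text{where }s\in[-2,2]\text{ has density }\frac{\sqrt{4-s^2}}{2\pi t}.$$

Dominated convergence now gives

$$\lim_{\ell\to\infty}\lim_{D\to\infty}\sqrt\ell\,z=\int_0^2\frac{s\sqrt{4-s^2}}{2\pi}\,ds=\frac4{3\pi}.$$

Apply Lemma 5.2 to a diagonal sequence, with $\kappa=4/(3\pi)$. ∎

*Proof of part 3.* Take an optimal joint effect in (2.4) and put $H:=K^{-1}\sum_iH^i$. This observable has signal mean $\Delta_K$, spectrum in $[-1,1]$, background mean zero, and background second moment at most $I/(4K)$. Wilde's proof of the upper bounds in (5.1) uses only these four properties, so those bounds hold for tables.

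For the lower bound, let $D$ be even and $K:=D^2(D-1)$. Choose a uniformly random half of the alphabet $\{1,\dots,D\}$. Use each chosen symbol $(D-1)(D+1)$ times and each other symbol $(D-1)^2$ times. Arrange these $K$ symbols in uniformly random order.

The count $N_x$ of a symbol has mean $K/D$ and variance $(D-1)^2=(K/D)(1-1/D)$. Hence, for $i\ne j$,

$$\Pr\{T_i=T_j=x\}=\frac{\mathbb E[N_x(N_x-1)]}{K(K-1)}=\frac1{D^2}.$$

All pairs of distinct symbols are equally likely by symmetry, so each also has probability $1/D^2$. The table is therefore pairwise independent.

For the output $\rho_B^x:=|x\rangle\langle x|$, every table gives

$$z=\frac12\sum_x\Bigl|\frac{N_x}K-\frac1D\Bigr|=\frac1{2D}.$$

Thus $Kz^2/D\to1/4$, and Lemma 5.2 gives $C_\varepsilon\ge(1-\varepsilon)/16$. Letting $\varepsilon\downarrow0$ gives $C^*\ge1/16$. ∎

## 6 A limit on position-based key distillation

Consider $n$ copies of a source $\rho_{XBE}$ with classical $X$. In the protocol of [1, Section 5], Alice chooses a uniform site among $M$ rows of $K$ sites. She draws a pairwise-independent table with marginal $p_X^{\otimes n}$, conditioned on that site holding her sample. She announces the table and keeps the row as her key.

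For $J\in\{B,E\}$, let $I_J$ and $V_J$ be the relative entropy and relative entropy variance of $\rho_{XJ}$ with respect to $\rho_X\otimes\rho_J$. With $\Phi$ the standard normal distribution function, put

$$R_n:=n(I_B-I_E)+\sqrt{nV_B}\,\Phi^{-1}(\varepsilon_B)+\sqrt{nV_E}\,\Phi^{-1}(\varepsilon_E).$$

Wilde's protocol attains $\log_2M\ge R_n-\log_2n-O(1)$ with disagreement probability at most $\varepsilon_B$ and secrecy distance at most $\varepsilon_E$ [1, Theorem 5.1 and proof of Theorem 6.1]. The secrecy distance uses the actual marginal of Eve and the table.

**Corollary 6.1 (All tables and decoders).** *Fix a finite-dimensional source with $I_B>I_E$ and $V_B,V_E>0$, and fix $\varepsilon_B,\varepsilon_E\in(0,1)$. Every protocol of this form that meets the two budgets separately satisfies $\log_2M\le R_n+\frac12\log_2n+O(1)$.*

*Proof.* We use two known estimates for fixed states $\rho,\sigma$ with finite relative entropy $D$ and variance $V>0$. First, uniformly for $\varepsilon$ in compact subintervals of $(0,1)$,

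$$D_H^\varepsilon(\rho^{\otimes n}\|\sigma^{\otimes n})=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\tfrac12\log_2n+O(1).\tag{6.1}$$

This is due to Grootveld and Wilde [10, Theorem 2.1], with the upper bound from [11]. Second, uniformly over effects $Q$ and $s>0$,

$$\operatorname{Tr}[(I-Q)\rho^{\otimes n}]+s\operatorname{Tr}[Q^2\sigma^{\otimes n}]\ge\Phi\Bigl(\frac{\log_2s-nD}{\sqrt{nV}}\Bigr)-O(n^{-1/2}).\tag{6.2}$$

This combines the harmonic bound of [14] with Berry–Esseen. The derivation in [1, Appendix C] begins by squaring both effects and so gives this form.

We may assume that $M\ge\sqrt n$, since $R_n$ grows linearly.

*Secrecy.* Apply (3.2) to one row and the full table. It gives $(1-1/M)E_{4K}\le\varepsilon_E$ for Eve's $n$-copy pair, so $E_{4K}\le\varepsilon_E+n^{-1/2}$. The proof of Corollary 3.4 with $\delta=n^{-1/2}$, followed by (6.1), yields

$$\log_2K\ge nI_E-\sqrt{nV_E}\,\Phi^{-1}(\varepsilon_E)-O(1).\tag{6.3}$$

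*Agreement.* Apply (2.4) to Bob's effect for row $m$, obtaining $Y^m$ and $H^{m,i}$. Note that $\sum_mY^m=I$. Put

$$H:=\frac1{MK}\sum_x|x\rangle\langle x|\otimes\sum_m\sum_{i\in\text{row }m}H^{m,i}(x).$$

Bob succeeds with probability $1/M+\operatorname{Tr}[H\rho_{XB}^{\otimes n}]$. Also $H\le I$, and operator convexity of the square gives $\mathcal E(H^2)\le I/(MK)$. Taking $Q=H_+$ and $s=MK/\sqrt n$ in (6.2) gives

$$\log_2(MK)\le nI_B+\sqrt{nV_B}\,\Phi^{-1}(\varepsilon_B)+\tfrac12\log_2n+O(1).$$

Subtract (6.3). ∎

## 7 Conclusion

### 7.1 Summary

Noncommuting site tests can be merged with a loss linear in their false acceptance probabilities. The resulting converse has the same dependence on the slack as the classical one. For independent positions and the optimized test, it also has the same leading coefficient. In the direct bound at fixed error, by contrast, quantum states require a larger coefficient than classical states.

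### 7.2 Future directions

Two coefficients remain undetermined for independent quantum positions. The least $c$ for which $\Delta_K\ge E_{cK}$ always holds lies in $(1,4]$. The direct coefficient $C_\varepsilon/(1-\varepsilon)$ lies between $4/(9\pi^2)$ and $1/16$. We also do not know whether a quantum state exceeds the uniform classical value $1/(8\mathrm e)$. By Appendix A.1 and Theorem 5.1, lowering $4$ requires more than the acceptance probabilities of the site tests, and lowering $1/16$ requires more than pairwise independence.

## A Three examples with noncommuting tests

### A.1 A tilted simplex

We prove necessity in Lemma 3.3. Let $v_1,\dots,v_N$ be unit vectors with $\langle v_i,v_j\rangle=-1/(N-1)$ for $i\ne j$, so that $\sum_iv_i=0$. Let $u$ be a unit vector orthogonal to them. Define

$$F_i:=\frac{(v_i+u)(v_i+u)^\dagger}{2N},\qquad R:=\frac12uu^\dagger.$$

Then $\sum_iF_i-R=\frac1{2N}\sum_iv_iv_i^\dagger$, so the left side of (3.5) is $1/2$.

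Fix $y>0$. For $N>y$, let $Q_i$ project onto $\sqrt{1-y^2/N^2}\,v_i+(y/N)u$. Up to errors $O(N^{-2})$,

$$\sum_i\operatorname{Tr}[Q_iF_i]=\frac12+\frac yN,\qquad\sum_{i\ne j}\operatorname{Tr}[Q_iF_j]=\frac{(1-y)^2}{2N},\qquad\sum_i\operatorname{Tr}[Q_iR]=\frac{y^2}{2N}.$$

Evaluate the right side of (3.5) on these effects and let $N\to\infty$. The inequality forces

$$2y\le r(1-y)^2+cy^2\qquad\text{for all }y>0.$$

For $r=0$ this fails at small $y$. For $r>0$, the choice $y=r/(1+r)$ gives $c\ge2+1/r$. This completes the proof of Lemma 3.3.

Now take $y=1/2$. Regard $NF_i$ as the $i$th signal state, and complete $R$ to a null state by adding weight $1/2$ on a new orthogonal vector. The average signal is at distance $1/2$ from the null. Each test accepts its own signal with probability $1/2+\delta$, where $\delta\sim1/(2N)$. It accepts each other signal, and the null, with probability asymptotic to $\delta/(4N)$. Thus these probabilities alone cannot yield a coefficient above $1/4$ in (1.3).

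### A.2 Failure of the classical bound

Let $m:=145$, let $B$ have basis $e_0,\dots,e_m$, and put

$$\psi_k:=e_0+12e_k,\qquad\Sigma:=\operatorname{diag}(2,72,\dots,72),\qquad\Theta:=\Sigma-\frac1m\sum_{k=1}^m\psi_k\psi_k^\dagger.$$

Since $\psi_k\psi_k^\dagger\le2e_0e_0^\dagger+288e_ke_k^\dagger$, we have $\Theta\ge0$. With $w:=1/\operatorname{Tr}\Sigma$, define

$$\rho_{AB}:=w\Bigl(|0\rangle\langle0|\otimes\Theta+\frac1m\sum_{k=1}^m|k\rangle\langle k|\otimes\psi_k\psi_k^\dagger\Bigr),$$

and let $\tau_A$ be uniform on $1,\dots,m$. Then $\rho_B=w\Sigma$. The letter $0$ contributes $w\operatorname{Tr}\Theta$ to both $E_2(\rho_{AB}\|\sigma_{AB})$ and $\Delta_2$.

The operator $\psi_k\psi_k^\dagger-2\Sigma$ has the block $\left(\begin{smallmatrix}-3&12\\12&0\end{smallmatrix}\right)$, whose positive eigenvalue exceeds $10$. Hence $E_2>w\operatorname{Tr}\Theta+10w$.

For distinct entries $k,l$, the operator $\frac12(\psi_k\psi_k^\dagger+\psi_l\psi_l^\dagger)-\Sigma$ is negative outside the block

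$$\begin{pmatrix}-1&6&6\\6&0&0\\6&0&0\end{pmatrix},$$

which has eigenvalues $8,0,-9$. Equal entries occur with probability $1/145$, and the positive part then has trace at most $\|\psi_k\|^2=145$. Therefore

$$\Delta_2\le w\operatorname{Tr}\Theta+9w<E_2(\rho_{AB}\|\sigma_{AB}).$$

By continuity, $\Delta_2<E_{2c}$ for some $c>1$ and some strictly positive background.

### A.3 A hash function adapted to the source

Renes observed that the classical hashing converse does not carry over unchanged to quantum side information [15]. The following example rules out every constant in (3.7) when the function is arbitrary.

Let $X=(z,i)$ be uniform on $\{1,\dots,M\}\times\{1,\dots,k\}$. Give Eve the vector $(e_z+e'_i)/\sqrt2$ in $\mathbb C^M\oplus\mathbb C^k$, and let $h(z,i):=z$. With $u:=k^{-1/2}\sum_ie'_i$, her state given $z$ is

$$\frac12e_ze_z^\dagger+\frac{I_k}{2k}+\frac{e_zu^\dagger+ue_z^\dagger}{2\sqrt k}.$$

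The middle term is independent of $z$, so the secrecy distance is at most $\frac12+\frac1{2\sqrt k}$.

Let $Q_x$ project onto $\cos\theta\,e_z+\sin\theta\,e'_i$. If $M\sin^2\theta\ge k$, then $\sum_xQ_x\le2M\sin^2\theta\,I$. It follows that

$$E_{c/M}(\rho_{XE}\|I_X\otimes\rho_E)\ge\tfrac12+\sin\theta\cos\theta-2c\sin^2\theta.$$

Given $c>0$, choose $\theta>0$ small enough that the right side exceeds $1/2$. Taking $k$ large and then $M\ge k/\sin^2\theta$ makes the secrecy distance strictly smaller than this bound.
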